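# A SIMPLE PROOF OF THE COMPLETENESS THEOREM FOR AUTOPROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthesizer of Biermann and Krishnaswamy builds a smallest program that executes a given set of example computations. Their completeness theorem says that, as the computations of a fixed program are presented, its outputs settle on one smallest program that executes them all. We deduce this from one lexicographic inequality and the pigeonhole principle. We assume that the examples are stored in order of receipt and mention finitely many tests, and we show that the theorem fails if either assumption is dropped.

## 1. INTRODUCTION

An autoprogrammer watches a user carry out sample calculations and writes a program that reproduces them. In the system of Biermann and Krishnaswamy [1], every step of every example receives a numerical label. Steps with the same instruction and the same label become one node of the program. The system chooses a labeling that gives a deterministic program with the fewest nodes, and it breaks ties lexicographically.

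The main result of [1], its Theorem 2, states that the successive guesses converge to a correct program of least size. The argument there regards the synthesizer as searching a list of programs. It bounds the length of the search and then shows that a discarded guess cannot return.

The proof below needs neither a list of programs nor an account of why guesses are discarded. It uses one fact: *the chosen labeling is at least as good as the one obtained by running a suitable program on the examples.* This fact bounds the size of the guesses, proves minimality, and shows that a correct guess is contained in all later ones.

Section 2 works a small example, and Section 3 fixes the notation. Section 4 proves the theorem for examples that are stored in order of receipt and mention finitely many tests. Section 5 shows why the hypotheses are needed, and Section 6 compares the two proofs.

## 2. AN EXAMPLE

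Let $I,J,C,D$ be instructions and let $a$ be a test. We write $J\,I\,a\,D$ for a calculation in which the user performs $J$ and $I$, notes that $a$ holds, and performs $D$. Suppose the first three examples are

$$I\,a\,C,\qquad J\,I\,a\,D,\qquad J\,I\,\neg a\,D.$$

The first two require different copies $1I$ and $2I$ of $I$. Written as a set of transitions, the synthesized program is

$$P_3=\{(1I,a,1C),\ (1J,\emptyset,2I),\ (2I,a,1D),\ (2I,\neg a,1D)\}.$$

Now let the fourth example be $I\,\neg a\,D$. The program $P_3$ already executes it, starting from $2I$. The synthesizer prefers the smaller label, however, and returns

$$P_4=P_3\cup\{(1I,\neg a,1D)\}.$$

Thus a guess can be abandoned without being refuted, even if it is the very program the user intends. Here the guess only grew, and this is the behavior that the proof will exploit.

## 3. BASIC DEFINITIONS

The model is that of [1]. An *instruction* $I$ takes a memory state $m$ to some member of a nonempty set $I(m)$. An *atom* is a predicate on memory states. A *condition* is a finite conjunction of atoms and negated atoms, and the empty condition $\emptyset$ is always true.

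A *partial trace*, or simply a *trace*, is a sequence

$$T=(m_0,(c_1,e_1),m_1,\dots,(c_n,e_n),m_n).$$

Here $e_t$ is an instruction, $m_t\in e_t(m_{t-1})$, the condition $c_t$ is true at $m_{t-1}$, and $c_1=\emptyset$. The atoms of $c_{t+1}$ are said to be *noted after* $e_t$.

An *instance* $uI$ is an instruction $I$ with a positive integer label $u$. A *program* is a finite set of transitions $(q,c,q')$, where $q,q'$ are instances and $c$ is a condition. It must be deterministic: two transitions out of the same instance are equal if their conditions hold at a common memory state. (These are the "incomplete programs" of [1], which include the complete ones.) We write $h(R)$ for the number of instances occurring in $R$. To *relabel* a program is to renumber the instances of each instruction injectively.

A *labeling* of a list of traces is a string of positive integers, one for each step of each trace, in order. It is a *run* of $R$ if, for all consecutive steps $t,t+1$ of the same trace, $R$ contains a transition

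$$(u_te_t,\ c,\ u_{t+1}e_{t+1})\quad\text{with } c \text{ true at } m_t.$$

A program *executes* a trace if it has a run on it. This does not depend on which conditions were noted. Runs on different traces may be chosen independently and concatenated.

We can now define the synthesizer. Let $S$ be a finite set of traces, listed in order of first receipt, and let $B(S,I)$ be the set of atoms noted after $I$ in $S$. The *minterm* $\mu(I,m)$ is the condition that contains, for each $a\in B(S,I)$, whichever of $a$ and $\neg a$ is true at $m$. A labeling $U$ of $S$ gives the set

$$Z(U)=\{(u_te_t,\ \mu(e_t,m_t),\ u_{t+1}e_{t+1})\},$$

where $t,t+1$ range over consecutive steps of the traces in $S$. If all labels are distinct, $Z(U)$ is a program. Among all $U$ for which $Z(U)$ is a program, let $U_S$ make the string $(h(Z(U)),U)$ lexicographically least. The synthesized program, in the notation of [1], is

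$$Q_3(S)=Z(U_S).$$

One further term lets us treat users who do not note every true condition. Given a sequence of traces $T_1,T_2,\dots$, let $B(I)$ be the set of atoms noted after $I$ anywhere in it. Call a program *admissible* if, in its runs on these traces, every transition taken out of an instance of an instruction $I$ tests only atoms of $B(I)$. There are two main cases.

**(a) The sequence lists all traces executable by a program $P$.** This is the hypothesis of [1] as written, and it makes *every* program admissible. Indeed, if $I$ is followed by another step in some $T_i$, we may note any atom there, with its true sign, and $P$ still executes the trace. So $B(I)$ contains all atoms.

**(b) The user notes only tests that $P$ makes.** The sequence lists all traces on which $P$ has a run such that each noted condition is part of the condition of the transition taken. Then only finitely many atoms are noted. Also $P$ is admissible, since each of its runs appears with its conditions noted in full.

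## 4. SOUNDNESS AND COMPLETENESS

**Theorem 1.** *The program $Q_3(S)$ executes every trace in $S$.*

Since $\mu(I,m)$ is true at $m$, the labeling $U_S$ is itself a run of $Z(U_S)$. ∎

**Theorem 2.** *Let $T_1,T_2,\dots$ be any enumeration of the traces executable by a program $P$, and suppose that only finitely many atoms are noted in it. Put $P_i=Q_3(\{T_1,\dots,T_i\})$, with the traces in order of receipt. Then there are an integer $k$ and a program $P_0$ such that*

1. *$P_i=P_0$ for all $i\ge k$;*
2. *$P_0$ executes every $T_i$;*
3. *every program that executes every $T_i$ has at least $h(P_0)$ instances.*

*More generally, this holds for any sequence of traces that notes finitely many atoms and is executed by an admissible program $P$, provided (3) is restricted to admissible programs.*

By case (a) it suffices to prove the general statement. Only instructions of $P$ occur in traces of more than one step. Hence there are finitely many pairs $(I,a)$ with $a\in B(I)$, and we consider only times at which all of them have appeared. At such times the minterms $\mu(I,m)$ are fixed and every $P_i$ is admissible. Write $S_i=\{T_1,\dots,T_i\}$, $U_i=U_{S_i}$ and $h_i=h(P_i)$.

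*The inequality.* If $V$ is a run of an admissible program $R$ on $S_i$, then

$$(h_i,U_i)\le (h(R),V). \tag{$*$}$$

To see this, take two transitions of $Z(V)$ that leave the same instance $uI$ and whose minterms hold at a common memory state. The minterms are then equal, so the memory states at the two steps concerned agree on $B(I)$. Being admissible and deterministic, $R$ goes to the same instance after both steps, and so the two transitions coincide. Thus $Z(V)$ is a program. Its instances occur in $R$, and $(*)$ follows from the choice of $U_i$.

*Parts (2) and (3).* Taking $R=P$ gives $h_i\le h(P)$. The guesses also draw their instructions and conditions from finite sets, so there are finitely many of them up to relabeling. Choose $k$ such that $P_j$ is a relabeling of $P_k$ for infinitely many $j$, and put $P_0=P_k$. Relabeling does not change which traces are executed, so Theorem 1 gives (2). The inequality $(*)$ at time $k$ gives (3).

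*Part (1).* Suppose that $P_i$ executes the whole sequence, and let $j\ge i$. Extend $U_i$ to a run $U_iW$ of $P_i$ on $S_j$. Write $U_j=XY$, where $X$ labels $S_i$, so that $X$ is a run of $P_j$ on $S_i$. By $(*)$ at times $j$ and $i$,

$$(h_j,XY)\le(h_i,U_iW)\qquad\text{and}\qquad(h_i,U_i)\le(h_j,X).$$

Truncation preserves the lexicographic relation $\le$, so we may delete $Y$ and $W$ from the first inequality. Hence $X=U_i$, and

$$P_i=Z(X)\subseteq Z(XY)=P_j.$$

Now let $i\ge k$, and choose $j\ge i$ with $P_j$ a relabeling of $P_k$. We have just shown that $P_k\subseteq P_i$. So $P_i$ also executes the whole sequence, and

$$P_k\subseteq P_i\subseteq P_j.$$

The outer two sets have the same finite size. Therefore $P_i=P_k$. ∎

A corollary on equivalence follows the theorem in [1]. Call $P$ *complete* if it has the following two properties.

- It has exactly one instance of the start instruction $I_0$, and a transition leaves that instance.
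- If a transition leaves some instance of an instruction, then every instance of that instruction has an enabled transition at every memory state.

**Corollary.** *In Theorem 2, suppose that the sequence is of type (a) or (b), that $P$ is complete, and that $P_0$ also has only one instance of $I_0$. Then $P$ and $P_0$ execute the same traces beginning with $I_0$.*

The argument is that of [1], where the last hypothesis is used tacitly. By (2), $P_0$ executes every trace that $P$ does. Suppose that $T$ is a shortest trace beginning with $I_0$ that is executed by $P_0$ but not by $P$. It has at least two steps. Remove the last step to get $T'$, which ends with an instruction $I$, say.

A transition of $P_0$ leaves an instance of $I$. It came from some $T_i$, so $P$ has such a transition too. By completeness, $P$ executes a one-step extension $T''$ of $T'$, and hence so does $P_0$. The runs of $P_0$ on $T$ and $T''$ begin at the same instance, so by determinism these traces end with the same instruction. Then $P$ executes $T$, a contradiction. ∎

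The kind of convergence in Theorem 2 is Gold's identification in the limit [2], and the proof in [1] follows his method of enumeration. The bound $h_i\le h(P)$, and its use to get finiteness, come from [1]. Reading a run as a labeling of the examples goes back to Biermann [3]. It appears as a graph coloring in Chandoo [4, Theorem 2.17], who also assumes finitely many tests. It is folklore that a consistent learner's infinitely repeated guess fits all the data; see [5] for a study of such guesses.

Löding, Madhusudan and Neider [6, Theorem 2] give a short convergence proof for learners that return a smallest consistent hypothesis. Their teacher supplies nothing further once a guess is correct, so the difficulty in part (1) does not arise there.

## 5. THE NEED FOR THE HYPOTHESES

Nothing in this section is used in the proofs above. It shows that each qualification we have made excludes false statements.

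**Finitely many atoms.** Every atom noted in $S$ occurs in $Q_3(S)$, and a program contains finitely many atoms. So (1) fails whenever infinitely many atoms are noted.

In the remaining examples, memory holds one integer and the only atom $a$ says that it is even. Instructions leave memory unchanged unless stated otherwise. The notation $q:(C,D)$ abbreviates the two transitions $(q,a,1C)$ and $(q,\neg a,1D)$.

**Order of receipt.** In [1] the set $S$ is ordered by an unspecified function $g$, with order of receipt as the example. An arbitrary $g$ will not do. Let

$$P=\{1I:(C,C),\ \ 2I:(D,D)\},$$

and wait until $I\,a\,C$, $I\,a\,D$, $I\,\neg a\,C$ and $I\,\neg a\,D$ have all arrived. If $g$ puts $I\,a\,C$ and $I\,\neg a\,C$ first, the guess is $P$. If it puts $I\,a\,C$ and $I\,\neg a\,D$ first, the guess is $\{1I:(C,D),\ 2I:(D,C)\}$. When $g$ chooses between these by the parity of $|S|$, the guesses do not converge, even up to relabeling.

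Only part (1) of the proof used the order. For any $g$, every sufficiently late guess recurs infinitely often up to relabeling, and so satisfies (2) and (3).

**Admissible competitors in case (b).** Let

$$P=\{1I:(C,C),\ \ 2I:(D,D),\ \ 3I:(C,D),\ \ (1I_0,\emptyset,1I),\ \ (1J,\emptyset,3I)\}.$$

Suppose that an admissible program with at most six instances executes all its traces. It must have two instances of $I$ and one each of $I_0,J,C,D$. The successor of $I_0$ must act as $(C,C)$, and the successor of $J$ as $(C,D)$. Neither executes $I\,a\,D$, a contradiction. Thus $h(P_0)=7$.

A program that tests $a$ after $J$, which this user never does, can branch there to $1I$ or $2I$ and omit $3I$. It has only six instances.

**One start instance in the Corollary.** Keep the last program $P$, which is complete, but let $I$ read a new integer into memory. No test made before $I$ can predict this integer. The same count therefore gives $h(P_0)=7$, in case (a) as well as case (b). The admissible program

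$$R=\{1I:(C,D),\ \ 2I:(D,C),\ \ (1J,\emptyset,1I),\ \ (1I_0,\emptyset,1I),\ \ (2I_0,\emptyset,2I)\}$$

also has seven instances and executes every trace of $P$.

Begin the sequence with $I_0\,I\,a\,C$ and $I\,\neg a\,D$. On these two traces $R$ has a run with all labels equal to 1. By $(*)$, every sufficiently late $U_i$ labels them in the same way. Hence $P_0$ executes a trace $I_0\,I\,\neg a\,D$, which $P$ does not.

## 6. DISCUSSION

The argument printed in [1] is also brief, and the simplification here lies in what has to be established rather than in the number of lines. That argument has two steps which need further work.

First, it places $P$ in an enumeration of programs searched by the synthesizer. What is actually searched is a set of labelings that changes with each example, and $P$ need not have the form $Z(U)$.

Second, it excludes the return of a discarded guess on the ground that the guess failed some example. Section 2 shows that a guess can be discarded without failing. The same example shows that the synthesizer does not return the first consistent member of any fixed list of programs, so Gold's enumeration argument does not apply as it stands.

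The present proof dispenses with both steps. Beyond the pigeonhole principle and the one-line Theorem 1, it uses only $(*)$. Applied to the target, $(*)$ gives finiteness. Applied to a competitor, it gives minimality. Applied to two guesses, each against the other, it gives convergence.
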